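\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\KK{\mathbb{K}}
\def\EE{\mathbb{E}}
\def\dd{{\rm d}}
\def\II{{\rm I}}
\def\UU{{\cal U}}

\begin{document}
\title{On the Cost of Substituting an Efficient Estimator in the Kalman-Bucy Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a partially observed linear system with small noises and an unknown parameter in the state equation. The usual adaptive filter substitutes an estimator-process in the Kalman-Bucy equations. We ask which estimator-process should be substituted, and show that it must not be an efficient one. Let its mean square error be required to stay within $\kappa$ times the Cram\'er-Rao bound after a vanishing learning interval. Then the filter can have the optimal rate if $\kappa>4$ and cannot if $\kappa<4$. For a hidden autoregression of order $r$, the best rate jumps at $\kappa=\binom{2r}{j}^2$, $j=1,\ldots,r$, and we find it between these thresholds. The lower bounds hold for all estimator-processes and are attained by an explicit feedback. In the scalar case we also find the exact trade-off, near the initial time, between the efficiencies of the estimator and of the filter.
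\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{align}
\label{X}
\dd X_t=f(t)Y_0(t)\,\dd t+\varepsilon\sigma(t)\,\dd W_t,\qquad X_0=0,\quad 0\le t\le T,
\end{align}
where the hidden signal $Y_0(\cdot)$ is a continuous time autoregression of order $r\ge1$. This means that the vector $Y=(Y_0,\ldots,Y_{r-1})^\top$ satisfies
\begin{align}
\label{Y}
&\dd Y(t)=A(\vartheta,t)Y(t)\,\dd t+\varepsilon b(t)\,v\,\dd V_t,\qquad Y(0)=y^\circ,\\
&A(\vartheta,t)y=\left(y_1,\ldots,y_{r-1},\,a(\vartheta,t)^\top y\right)^\top.\nonumber
\end{align}
Here and below $h=(1,0,\ldots,0)^\top$ and $v=(0,\ldots,0,1)^\top$. The Wiener processes $W,V$ are independent, only $\vartheta\in\Theta=(\alpha,\beta)$ is unknown, $\Theta$ is bounded, and $\varepsilon\to0$. For $r=1$ this is the model of Kutoyants and Zhou \cite{KZ} with the parameter in the state equation.

The conditional expectation $m(\vartheta,t)$ of $Y(t)$ given $X_s$, $s\le t$, solves the Kalman-Bucy equations \cite{LS}
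\begin{align}
\label{KB}
\dd m&=Am\,\dd t+D\left[\dd X_t-fm_0\,\dd t\right],\qquad D=f\sigma^{-2}\gamma h,\\
\label{Ric}
\gamma'&=A\gamma+\gamma A^\top-\sigma^2DD^\top+b^2vv^\top,
\end{align}
with $m(\vartheta,0)=y^\circ$ and $\gamma(\vartheta,0)=0$. A prime denotes the derivative in $t$ and a dot the derivative in $\vartheta$. Let $y(\vartheta,t)$ be the solution of \eqref{Y} for $\varepsilon=0$. Put $B=A-fDh^\top$ and define $z(\vartheta,t)$ and the Fisher information by
\begin{align*}
z'=Bz+v\,\dot a^\top y,\quad z(\vartheta,0)=0,\qquad \dot M=fz_0,\qquad
\II^t(\vartheta)=\int_0^t\frac{\dot M(\vartheta,s)^2}{\sigma(s)^2}\,\dd s.
\end{align*}

An {\it estimator-process} is any process $u_t\in[\alpha,\beta]$ which is progressively measurable with respect to the observations. After a learning interval $[0,\tau]$ it generates the {\it adaptive filter}
\begin{align}
\label{AF}
\dd\hat m(t)=A(u_t,t)\hat m(t)\,\dd t+\hat D(t)\left[\dd X_t-f(t)\hat m_0(t)\,\dd t\right],\qquad \tau\le t\le T.
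\end{align}
The initial value $\hat m(\tau)$ is any statistic of $X_s$, $s\le\tau$. Unless stated otherwise, $\hat D=f\sigma^{-2}\hat\gamma h$, where $\hat\gamma$ solves \eqref{Ric} with $u_t$ in place of $\vartheta$ and $\hat\gamma(\tau)=0$. We call this the {\it Riccati gain}.

Parameter estimation for small noise systems is treated in \cite{K94}. The filter \eqref{AF}, with the efficient One-step MLE-process and $\tau=\varepsilon^\delta$, is proposed in Section 4 of \cite{KZ}. Its error is not evaluated there. The authors obtain the minimax bound $\varepsilon^2z(\vartheta,t)^2/\II^t(\vartheta)$ for estimators of $m(\vartheta,t)$ and attain it by a different, non recurrent, formula. Substitution of a One-step MLE-process was later shown to give an efficient filter for the ergodic Ornstein-Uhlenbeck model \cite{K23a}. Related models are studied in \cite{K20}, \cite{K23b}. In \cite{K25a} the scheme is applied to the small noise system with unknown initial value, the estimator-process being started at a fixed time. We know of no earlier lower bound which is specific to the filters \eqref{AF} and covers all estimator-processes. (We were not able to consult the monograph \cite{K25b}.) The nearest result in spirit is that of \cite{GK}, where plug-in codes for misspecified exponential families are shown to be suboptimal whatever estimator is used.

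Our question is how well the filter \eqref{AF} can perform if $u$ has to be a good estimator. Fix a closed interval $\KK\subset\Theta$ of positive length. Denote by $\UU(\kappa,\tau)$ the class of estimator-processes such that
\begin{align}
\label{U}
\Ex_\vartheta(u_t-\vartheta)^2\le\kappa\,\frac{\varepsilon^2}{\II^t(\vartheta)},\qquad \vartheta\in\KK,\quad \tau<t\le T,
\end{align}
and put
\begin{align*}
{\sf R}_\varepsilon(\kappa,\tau)=\inf_{u\in\UU(\kappa,\tau),\ \hat m(\tau)}\ \sup_{\vartheta\in\KK}\Ex_\vartheta\left|\hat m(T)-m(\vartheta,T)\right|^2,\qquad
\kappa_j=\binom{2r}{j}^2.
\end{align*}
Theorems \ref{T1} and \ref{T2} give the following answer for $\tau=\varepsilon^\delta$, $0<\delta<2/(2r+1)$:
\begin{align}
\label{main}
\begin{aligned}
{\sf R}_\varepsilon(\kappa,\tau)&\asymp\varepsilon^2\tau^{-(2r-2j-1)}&&\text{if }\ \kappa_j<\kappa<\kappa_{j+1},\quad 0\le j<r,\\
{\sf R}_\varepsilon(\kappa,\tau)&=O(\varepsilon^2)&&\text{if }\ \kappa>\kappa_r.
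\end{aligned}
\end{align}
For $r=1$ the only threshold is $\kappa_1=4$. In particular, the recurrent filter of \cite{KZ} does not have the optimal rate. No estimator-process with efficiency uniformly above $1/4$ can repair it, while a suitable less efficient one does.

The number 4 has a simple explanation. For $r=1$ and small $t$ we estimate the slope of a line in white noise. If the known intercept is used, the variance is $3\varepsilon^2/t^3$. The filter integrates these errors and retains an error of order $\varepsilon/\sqrt\tau$. If the intercept is fitted as though it were unknown, the variance is $12\varepsilon^2/t^3$. But the error of the slope is then the derivative of a process of size $\varepsilon/\sqrt t$, so the early errors cancel. We show that there is no cheaper way to make them cancel.

\section{Preliminary estimates}

Throughout the paper we assume the {\it Conditions} ${\mathscr A}$:

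${\mathscr A}_1$. {\it The functions $f,\sigma,b$ belong to ${\cal C}^1[0,T]$, $\sigma>0$ and $f(0)\ne0$.}

${\mathscr A}_2$. {\it The vector function $a$ belongs to ${\cal C}^2([\alpha,\beta]\times[0,T])$.}

${\mathscr A}_3$. {\it The function $k(\vartheta)=\dot a(\vartheta,0)^\top y^\circ$ has no zeros on $[\alpha,\beta]$.}

Replacing $X,f,\hat D$ by $\int\sigma^{-1}\dd X$, $f/\sigma$, $\sigma\hat D$ changes none of the filters, so we take $\sigma=1$. The true value is $\vartheta$, and $\|\cdot\|$ is the norm of $L^2(\Pb_\vartheta)$. We write
\begin{align*}
k=k(\vartheta),\qquad c=c(\vartheta)=\frac{f(0)k(\vartheta)}{r!},\qquad \varphi_t=\varepsilon t^{-r-1/2}.
\end{align*}
The constants $C$, and those in $O(\cdot)$, are non random. They do not depend on $\varepsilon,\tau,t,u$ or on the values of the parameter.

The matrices $A$, $B$ and $\hat B(t)=A(u_t,t)-f(t)\hat D(t)h^\top$ have zero entries above the first superdiagonal. A product of fewer than $l-i$ such matrices has zero $(i,l)$ entry. Hence, by the Peano series, the transition matrix of any bounded matrix function of this form satisfies
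\begin{align}
\label{Psi}
|\Psi_{il}(t,s)|\le C|t-s|^{\max(l-i,0)}\qquad\text{for all } s,t.
\end{align}

\begin{lemma}
\label{L1}
For $\theta,\vartheta\in[\alpha,\beta]$, $0<t\le T$ and $1\le i\le r$,
\begin{align}
\label{y}
&y_{r-i}(\theta,t)-y_{r-i}(\vartheta,t)=\frac{kt^i}{i!}(\theta-\vartheta)\left[1+O(t+|\theta-\vartheta|)\right],\\
\label{M}
&\dot M=ct^r+O(t^{r+1}),\quad \dot M'=rct^{r-1}+O(t^r),\quad \partial_\vartheta\dot M'=O(t^{r-1}),\\
\label{I}
&\II^t(\vartheta)=\frac{c^2t^{2r+1}}{2r+1}\left[1+O(t)\right],\qquad \II^t(\vartheta)\ge t^{2r+1}/C.
\end{align}
For any $u$, the Riccati gain satisfies $|\hat D(t)|\le Ct^r$ and $|\hat D'(t)|\le C$.
\end{lemma}
{\bf Proof.} Consider a linear system with a matrix of the above form, with zero initial value, and with a forcing term whose component $r-i$ is $O(t^{i-1})$ for each $i$. By \eqref{Psi}, the component $r-i$ of its solution is $O(t^i)$ and has derivative $O(t^{i-1})$. This applies in turn to $\dot y$, $\ddot y$, $z$ and $\dot z$. It follows that $z_{r-1}'=k+O(t)$ and $z_{r-i}'=z_{r-i+1}+O(t^r)$ for $i\ge2$. Thus $z_{r-i}=kt^i/i!+O(t^{i+1})$, and the same holds for $\dot y_{r-i}$. Since $\II^t$ is nondecreasing in $t$, we obtain \eqref{y}--\eqref{I}.

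Next, $0\le\hat\gamma(t)\le\int_\tau^t\Psi(t,s)vv^\top\Psi(t,s)^\top b(s)^2\dd s$, where $\Psi$ corresponds to $A(u_t,t)$. By \eqref{Psi}, $\hat\gamma_{00}\le Ct^{2r-1}$ and $\hat\gamma_{ll}\le Ct$, whence $|\hat\gamma_{l0}|\le Ct^r$. The bound on $\hat D'$ follows from \eqref{Ric}. \hfill$\Box$

\bigskip

We have $\dd X_t=f(t)m_0(\vartheta,t)\dd t+\varepsilon\,\dd\bar W_t$, where the innovation $\bar W$ is a Wiener process with respect to the filtration of the observations \cite{LS}. Put
\begin{align*}
W_t^*=\sup_{s\le t}|\bar W_s|,\qquad S_q(t)=\int_0^ts^q\,\dd\bar W_s,\quad q\ge0.
\end{align*}
Integrals of absolutely continuous functions $g$ are defined pathwise by integration by parts. Hence random parameters may be substituted in them, and
\begin{align}
\label{parts}
\Big|\int_s^tg\,\dd\bar W\Big|\le W_t^*\Big(2\sup_{[s,t]}|g|+\int_s^t|g'|\Big).
\end{align}
Let $x(\vartheta,t)=\int_0^tf(s)y_0(\vartheta,s)\dd s$ and $\xi_t=\varepsilon^{-1}(X_t-x(\vartheta,t))$. From the equation $\dd(m-y)=A(m-y)\dd t+\varepsilon D\,\dd\bar W_t$ and \eqref{parts} we get
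\begin{align}
\label{my}
|m(\vartheta,t)-y(\vartheta,t)|\le C\varepsilon W_t^*,\qquad \dd\xi_t=\dd\bar W_t+O(W_t^*)\,\dd t.
\end{align}

\begin{lemma}
\label{L2}
With $\Pb_\vartheta$-probability one, for all $\theta$ and $t$,
\begin{align*}
\left|f(t)\left[m_0(\theta,t)-m_0(\vartheta,t)\right]-(\theta-\vartheta)\dot M(\theta,t)\right|\le C|\theta-\vartheta|\left(t^r|\theta-\vartheta|+\varepsilon W_t^*\right).
\end{align*}
\end{lemma}
{\bf Proof.} The process $\mu=m(\theta)-m(\vartheta)-(\theta-\vartheta)z(\theta)$ starts at zero and satisfies
\begin{align*}
\dd\mu=B(\theta)\mu\,\dd t&+v\left\{[a(\theta)-a(\vartheta)]^\top m(\vartheta)-(\theta-\vartheta)\dot a(\theta)^\top y(\theta)\right\}\dd t\\
&+\varepsilon[D(\theta)-D(\vartheta)]\,\dd\bar W_t.
\end{align*}
By \eqref{my}, the expression in braces is at most $C|\theta-\vartheta|(|\theta-\vartheta|+\varepsilon W_t^*)$ in modulus. The functions $D$ and $D'$ are Lipschitz in the parameter. It remains to solve this linear equation and use \eqref{Psi} and \eqref{parts}. \hfill$\Box$

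\bigskip

Consider now the filter \eqref{AF} with any bounded progressively measurable gain. Define
\begin{align*}
n(t)=\varepsilon\int_\tau^t\hat D(s)\,\dd\xi_s,\qquad e(t)=\hat m(t)-y(\vartheta,t)-n(t).
\end{align*}
By \eqref{my},
\begin{align}
\label{n}
\|n(t)\|+\|\hat m(t)-m(\vartheta,t)-e(t)\|\le C\varepsilon\sqrt t=Ct^{r+1}\varphi_t.
\end{align}
The process $e$ is adapted and absolutely continuous, and
\begin{align}
\label{e}
e'=\hat B(e+n)+v\,[a(u_t,t)-a(\vartheta,t)]^\top y(\vartheta,t).
\end{align}
In terms of the normalized errors
\begin{align*}
\eta_0(t)=u_t-\vartheta,\qquad \eta_i(t)=\frac{e_{r-i}(t)}{kt^i},\quad 1\le i\le r,
\end{align*}
this equation reads
\begin{align}
\label{eta}
&t\eta_i'=\eta_{i-1}-i\eta_i+R_i,\qquad 1\le i\le r,\\
\label{R}
&|R_1|\le C\left(\eta_0^2+t|\eta_0|+|e|+|n|\right),\qquad |R_i|\le Ct^{1-i}\big(|\hat D||e_0|+|n|\big),\quad i\ge2.
\end{align}

The same polynomials serve in the lower and the upper bounds. Fix $j\in\{0,\ldots,r\}$ and, for $0\le i\le j$, define $P_i$ and $g_i$ by
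\begin{align*}
t^{i-r-1}P_i(s/t)&=\frac{2r+1}{j!}\binom{2r}{j}\,\partial_t^{\,j-i}\left[t^{j-2r-1}s^{r-j}(t-s)^j\right],\\
g_i&=\binom ji\frac{(2r-j)!}{(2r-j-i)!}.
\end{align*}
Up to a factor, $P_0$ is a M\"untz-Legendre polynomial \cite{BEZ}.

\begin{lemma}
\label{L3}
The $P_i$ are linear combinations of $x^{r-j},\ldots,x^r$, and the coefficient of $x^r$ in $P_0$ is $(2r+1)\kappa_j$. Moreover, $P_i(1)=0$ for $i\ge1$, and
\begin{align*}
&\int_0^1P_i(x)x^r\dd x=\frac1{i!},&&\int_0^1P_0(x)^2\dd x=(2r+1)\kappa_j,\\
&\sum_{i=0}^jg_iP_i(x)=(2r+1)\,g_*\,x^r,&&\text{where}\quad g_*=\sum_{i=0}^j\frac{g_i}{i!}.
\end{align*}
\end{lemma}
{\bf Proof.} We have $P_j=\frac{2r+1}{j!}\binom{2r}jx^{r-j}(1-x)^j$ and $P_{i-1}=(i-r-1)P_i-xP_i'$. So $P_i$ has the stated form and vanishes to order $i$ at $x=1$. The step from $P_i$ to $P_{i-1}$ multiplies the coefficient of $x^r$ by $-(2r+1-i)$, which gives this coefficient for $P_0$. Integration by parts yields
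\begin{align*}
\int_0^1P_{i-1}(x)x^q\dd x=(q-r+i)\int_0^1P_i(x)x^q\dd x.
\end{align*}
The Beta integral gives $\int_0^1P_jx^r\dd x=1/j!$, and the first identity follows. We also see that $P_0$ is orthogonal to $x^{r-1},\ldots,x^{r-j}$. Hence $\int_0^1P_0^2\dd x$ equals the coefficient of $x^r$.

By the Leibniz formula, $t^{r-j-1}\sum g_iP_i(s/t)$ is a constant multiple of $s^{r-j}\partial_t^j[(t-s)^j/t]=j!\,s^rt^{-j-1}$. Thus $\sum g_iP_i$ is a multiple of $x^r$. Integrating against $x^r$ identifies the factor. \hfill$\Box$

\section{Lower bound}

The next bound allows any learning interval, including $\tau=0$, and any bounded gain.

\begin{theorem}
\label{T1}
Let $1\le j\le r$, $\kappa<\kappa_j$ and $D_*>0$. There exist $c_*,\tau_*>0$ with the following property. If $\bar\tau=\max(\tau,\varepsilon^{2/(2r+1)})\le\tau_*$, then for any $u\in\UU(\kappa,\tau)$, any initial value and any progressively measurable gain with $|\hat D|\le D_*$,
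\begin{align*}
\sup_{\vartheta\in\KK}\Ex_\vartheta\left|\hat m(T)-m(\vartheta,T)\right|^2\ge c_*\,\varepsilon^2\,\bar\tau^{-(2r-2j+1)}.
\end{align*}
For $\tau=0$ the right-hand side is $c_*\varepsilon^{4j/(2r+1)}$.
\end{theorem}
{\bf Proof.} The filter can be regarded as started at $\bar\tau$. So we assume $\tau=\bar\tau$, and then $\varphi_\tau\le1$. Let $N>1$ and $N\tau\le\min(1,T)$. Suppose that
\begin{align}
\label{contr}
\|\hat m(T)-m(\vartheta,T)\|\le\varepsilon(N\tau)^{j-r-1/2}\qquad\text{for all }\vartheta\in\KK.
\end{align}
We shall deduce that $N\le N_*$, where $N_*$ depends only on the model, $\KK$, $\kappa$ and $D_*$. The theorem then follows with any fixed $N>\max(1,N_*)$, $\tau_*=\min(1,T)/N$ and $c_*=N^{2j-2r-1}$. Below $t\in[\tau,N\tau]$, and the constants do not depend on $N$.

{\it Step 1: the early errors of the filter.} We solve \eqref{e} backward from $T$ and apply \eqref{Psi} to $\hat B$. For $1\le i\le r$ this gives
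\begin{align*}
|e_{r-i}(t)|\le C|e(T)|+C\int_t^T\left(|n(s)|+s^{i-1}|u_s-\vartheta|\right)\dd s.
\end{align*}
By \eqref{U} and \eqref{I}, $\|u_s-\vartheta\|\le C\varphi_s$. By \eqref{n} and \eqref{contr}, $\|e(T)\|\le Ct^j\varphi_t$. Therefore $\|e_{r-i}(t)\|\le Ct^{\min(i,j)}\varphi_t$. In particular,
\begin{align}
\label{apr}
\|\eta_i(t)\|\le C\varphi_t\quad(0\le i\le j),\qquad \|e(t)\|\le Ct\varphi_t,\qquad \|e_0(t)\|\le Ct^j\varphi_t.
\end{align}

{\it Step 2: orthogonality on the average.} Fix $l\in\{1,\ldots,j\}$ and put
\begin{align*}
H_i(t)=\varepsilon^{-1}t^l\,\Ex_\vartheta\left[\eta_i(t)S_{r-l}(t)\right],\qquad 0\le i\le l.
\end{align*}
The $L^2$ and $L^4$ norms of the Gaussian variable $\varepsilon^{-1}t^lS_{r-l}(t)$ are $O(1/\varphi_t)$. Hence $|H_i|\le C$. For $i\ge1$ the process $\eta_i$ is adapted and absolutely continuous, and $S_{r-l}$ is a martingale. So the derivative of $\Ex_\vartheta[\eta_iS_{r-l}]$ is $\Ex_\vartheta[\eta_i'S_{r-l}]$ almost everywhere.

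By \eqref{n} and \eqref{apr}, every term in the bounds \eqref{R} with $i\le j$, except $\eta_0^2$, has $L^2$ norm $O(t\varphi_t)$. Since $\eta_0$ is bounded, $\eta_0^2\le C|\eta_0|^{3/2}$, and this has $L^{4/3}$ norm $O(\varphi_t^{3/2})$. Equation \eqref{eta} and the H\"older inequality now give
\begin{align}
\label{H}
tH_i'=H_{i-1}+(l-i)H_i+O\left(t+\sqrt{\varphi_t}\right),\qquad 1\le i\le l.
\end{align}
We integrate \eqref{H} over $[\tau,N\tau]$ with respect to $\dd t/t$. The left-hand side contributes $O(1)$ because $H_i$ is bounded. So does the remainder, because $N\tau\le1$ and $\varphi_\tau\le1$. Taking successively $i=l,l-1,\ldots,1$, we find that the integrals of $H_{l-1},\ldots,H_0$ are $O(1)$. Thus
\begin{align}
\label{orth}
\left|\int_\tau^{N\tau}\varepsilon^{-1}t^l\,\Ex_\vartheta\left[(u_t-\vartheta)S_{r-l}(t)\right]\frac{\dd t}t\right|\le C,\qquad 1\le l\le j.
\end{align}

{\it Step 3: correlation with the score.} Fix a smooth density $p$ on $\KK$ which vanishes at the endpoints and has $\int\dot p^2/p<\infty$. Write $\EE=\int\Ex_\vartheta(\cdot)\,p(\vartheta)\dd\vartheta$. We use the identity behind the van Trees inequality \cite{GL}:
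\begin{align*}
\EE\left[(u_t-\vartheta)\left(\frac1\varepsilon\int_0^tf(s)\dot m_0(\vartheta,s)\,\dd\bar W_s+\frac{\dot p(\vartheta)}{p(\vartheta)}\right)\right]=1.
\end{align*}
It is obtained by integrating the derivative of $p(\vartheta)(\Ex_\vartheta u_t-\vartheta)$ over $\KK$. Differentiation under the expectation is legitimate: $u_t$ is bounded, and integration by parts bounds the log-likelihood ratio of $\theta$ to $\vartheta$ by $C_\varepsilon|\theta-\vartheta|(1+W_T^*)^2$.

Lemma \ref{L2} and \eqref{M} give $f(s)\dot m_0(\vartheta,s)=cs^r+O(s^{r+1}+\varepsilon W_s^*)$. The stochastic integral of the remainder has norm $O(t^{r+3/2}+\varepsilon t)$. Hence
\begin{align}
\label{vT}
\varepsilon^{-1}\EE\left[c\,(u_t-\vartheta)S_r(t)\right]=1+O(t+\varphi_t).
\end{align}

{\it Step 4: conclusion.} Put
\begin{align*}
\Lambda_t=\frac{t^r}{(2r+1)\kappa_j}\int_0^tP_0(s/t)\,\dd\bar W_s.
\end{align*}
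By Lemma \ref{L3}, $\Lambda_t-S_r(t)$ is a fixed linear combination of $t^lS_{r-l}(t)$, $1\le l\le j$, and $\|\Lambda_t\|^2=t^{2r+1}/((2r+1)\kappa_j)$. Therefore
\begin{align*}
\ln N-C\le\int_\tau^{N\tau}\varepsilon^{-1}\EE\left[c\,(u_t-\vartheta)\Lambda_t\right]\frac{\dd t}t\le\sqrt{\kappa/\kappa_j}\,\ln N+C.
\end{align*}
The first inequality follows from \eqref{orth} and \eqref{vT}. The second follows from the Cauchy-Schwarz inequality, \eqref{U} and \eqref{I}. Since $\kappa<\kappa_j$, this bounds $N$. \hfill$\Box$

\bigskip

Efficiency away from the origin is already enough to spoil the rate.

\begin{corollary}
\label{C1}
Let $\tau=\tau_\varepsilon\to0$ and $\kappa<\kappa_r$. Suppose that, for every fixed $t_0\in(0,T)$, we have $u\in\UU(\kappa,t_0)$ for all small $\varepsilon$. Then
\begin{align*}
\varepsilon^{-2}\sup_{\vartheta\in\KK}\Ex_\vartheta|\hat m(T)-m(\vartheta,T)|^2\longrightarrow\infty.
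\end{align*}
\end{corollary}
{\bf Proof.} Regard the filter as started at $t_0\le\tau_*$ and take $j=r$ in Theorem \ref{T1}. The lower limit is at least $c_*/t_0$, and $t_0$ is arbitrarily small. \hfill$\Box$

\section{Multi-step MLE-process}

In this section and the next, $\tau=\varepsilon^\delta$ with $0<\delta<2/(2r+1)$, $\vartheta\in\KK$, and $\varepsilon$ is small. Thus $\varphi_\tau=\varepsilon^\chi$ with $\chi\in(0,1)$. We need an estimator-process which is efficient uniformly on $[\tau,T]$. We obtain it by repeating the one-step construction of \cite{KZ} a bounded number of times, in the spirit of \cite{K17}.

The preliminary estimator $\theta_0$ minimizes $|X_\tau-x(\theta,\tau)|$ over $[\alpha,\beta]$. By \eqref{y}, $|\dot x(\theta,\tau)|\ge\tau^{r+1}/C$ for all $\theta$. Hence
\begin{align}
\label{pre}
|\theta_0-\vartheta|\le C\varepsilon\tau^{-r-1}W_\tau^*.
\end{align}
Define
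\begin{align*}
U_t(\theta)&=\theta+\frac1{\II^t(\theta)}\int_0^t\dot M(\theta,s)\left[\dd X_s-f(s)m_0(\theta,s)\dd s\right],\\
J_t(\theta)&=\frac1{\II^t(\theta)}\int_0^t\dot M(\theta,s)\,\dd\bar W_s.
\end{align*}
By \eqref{M}--\eqref{parts}, $|J_t|+|\dot J_t|\le Ct^{-r-1}W_t^*$. The difference $U_t(\theta)-\vartheta-\varepsilon J_t(\theta)$ equals
\begin{align*}
\frac1{\II^t(\theta)}\int_0^t\dot M(\theta,s)\left\{(\theta-\vartheta)\dot M(\theta,s)-f(s)[m_0(\theta,s)-m_0(\vartheta,s)]\right\}\dd s.
\end{align*}
So Lemma \ref{L2} gives, for all $\theta$ simultaneously,
\begin{align}
\label{one}
|U_t(\theta)-\vartheta-\varepsilon J_t(\vartheta)|\le C|\theta-\vartheta|\left(|\theta-\vartheta|+\varepsilon t^{-r-1}W_t^*\right).
\end{align}

Let $\Pi$ be the projection on $[\alpha,\beta]$. Define the times $\tau_\nu$ by $\tau_0=\tau$ and $\varphi_{\tau_{\nu+1}}=\varphi_{\tau_\nu}^{3/2}$. The number of them in $[0,T]$ is bounded as $\varepsilon\to0$. Up to time $T$ we set
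\begin{align*}
\vartheta_t^\star=\Pi U_t(\theta_\nu)\quad\text{for }\tau_\nu\le t<\tau_{\nu+1},\qquad \theta_{\nu+1}=\Pi U_{\tau_{\nu+1}}(\theta_\nu).
\end{align*}

To control the paths, put $L(t)=1+\ln(T/t)$ and
\begin{align*}
\Xi=1+\sup_{0<t\le T}\frac{W_t^*}{\sqrt t\,L(t)},\qquad \psi_t=\Xi L(t)\varphi_t,\qquad \Omega_\varepsilon=\{\Xi\le\ln(1/\varepsilon)\}.
\end{align*}
The variable $\Xi$ is finite by the law of the iterated logarithm, and it has Gaussian tails by Fernique's theorem. Hence $\Pb_\vartheta(\Omega_\varepsilon^c)$ tends to zero faster than any power of $\varepsilon$. We always have $\varepsilon W_t^*\le t^{r+1}\psi_t$. On $\Omega_\varepsilon$ we have $\psi_t\le C\varphi_t\ln^2\varepsilon$ for $t\ge\tau$.

\begin{proposition}
\label{P1}
On $\Omega_\varepsilon$,
\begin{align*}
|\vartheta_t^\star-\vartheta-\varepsilon J_t(\vartheta)|\le\varepsilon^{\chi/4}\varphi_t,\qquad \tau\le t\le T.
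\end{align*}
Consequently $\varepsilon^{-2}\II^t(\vartheta)\Ex_\vartheta(\vartheta_t^\star-\vartheta)^2\to1$ uniformly in $\vartheta\in\KK$ and $t\in[\tau,T]$.
\end{proposition}
{\bf Proof.} Suppose that $|\theta_\nu-\vartheta|\le C\psi_{\tau_\nu}$. For $\nu=0$ this is \eqref{pre}. For $\theta=\theta_\nu$ and $\tau_\nu\le t\le\min(\tau_{\nu+1},T)$, the right-hand side of \eqref{one} is at most
\begin{align*}
C\varphi_{\tau_\nu}^2\ln^4\varepsilon=C\varphi_{\tau_\nu}^{1/2}\varphi_{\tau_{\nu+1}}\ln^4\varepsilon\le\varepsilon^{\chi/4}\varphi_t.
\end{align*}
Hence $|U_t(\theta_\nu)-\vartheta|\le C\psi_t$, which tends to zero uniformly. So the projection is inactive and the induction continues. The last assertion holds because $J_t(\vartheta)\sim{\cal N}(0,1/\II^t(\vartheta))$ and $\vartheta_t^\star$ is bounded. \hfill$\Box$

\begin{corollary}
\label{C2}
Let $r=1$ and $\delta\in(0,1/3)$. Let $u$ be the One-step MLE-process of \cite{KZ}, projected on $[\alpha,\beta]$. Then, for any initial value and all small $\varepsilon$,
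\begin{align*}
\sup_{\vartheta\in\KK}\Ex_\vartheta|\hat m(T)-m(\vartheta,T)|^2\ge\varepsilon^{2-\delta}/C.
\end{align*}
\end{corollary}
{\bf Proof.} This process is $\Pi U_t(\theta_0)$ with all integrals, including the information, taken over $[\tau,t]$. For $t\ge2\tau$ we have $\II^t-\II^\tau\ge(7/8+o(1))\II^t$, so \eqref{one} remains valid with this change. By \eqref{pre}, its right-hand side at $\theta=\theta_0$ has norm $O(\varphi_\tau^2)=O(\varepsilon^{2-3\delta})=o(\varepsilon)$. Hence $u\in\UU(2,2\tau)$, and Theorem \ref{T1} applies. \hfill$\Box$

\section{Rate optimal adaptive filter}

Fix $j\in\{0,\ldots,r\}$. If $j<r$, put $t_1=\tau^{(2r-2j-1)/(2r-1)}$. If $j=r$, let $t_1<\min(1,T)$ be a small constant. The estimator-process is corrected by a feedback from the filter:
\begin{align}
\label{u}
u_t=\Pi\left(\vartheta_t^\star-\sum_{i=1}^jg_i\,\frac{\hat m_{r-i}(t)-y_{r-i}(\vartheta_t^\star,t)}{k(\vartheta_t^\star)\,t^i}\right),\qquad \tau\le t<t_1,
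\end{align}
and $u_t=\vartheta_t^\star$ for $t\ge t_1$. The initial values are $\hat m_{r-i}(\tau)=y_{r-i}(\theta_0,\tau)$ for $i>j$, and
\begin{align}
\label{init}
\hat m_{r-i}(\tau)=y_{r-i}(\theta_0,\tau)+\frac{r!\,\tau^{i-r-1}}{f(0)}\int_0^\tau P_i(s/\tau)\left[\dd X_s-f(s)y_0(\theta_0,s)\dd s\right]
\end{align}
for $1\le i\le j$. The resulting system for $(\hat m,\hat\gamma)$ has locally Lipschitz coefficients. Its solution does not explode, because $u$ and $\hat\gamma$ are bounded.

\begin{theorem}
\label{T2}
Let $0\le j\le r$, $\kappa>\kappa_j$ and $\tau=\varepsilon^\delta$ with $0<\delta<2/(2r+1)$. If $j=r$, let the constant $t_1$ be sufficiently small. Then, for all small $\varepsilon$, the process \eqref{u} belongs to $\UU(\kappa,\tau)$ and
\begin{align*}
\sup_{\vartheta\in\KK}\Ex_\vartheta\left|\hat m(T)-m(\vartheta,T)\right|^2\le C\varepsilon^2t_1^{1-2r}.
\end{align*}
The right-hand side is $C\varepsilon^2\tau^{-(2r-2j-1)}$ for $j<r$ and is of order $\varepsilon^2$ for $j=r$.
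\end{theorem}
{\bf Proof.} Put $\rho=t_1\varphi_{t_1}=\varepsilon t_1^{1/2-r}$ and $\omega=\sqrt{t_1}+\varepsilon^{\chi/4}$. For $j<r$ we also have $\rho=\tau^{j+1}\varphi_\tau$. The constants below do not depend on $t_1$, so $\omega$ may be taken as small as we need. We shall compare $\eta_i$ with the Gaussian processes
\begin{align*}
G_i(t)=\frac{\varepsilon}{c\,t^{r+1}}\int_0^tP_i(s/t)\,\dd\bar W_s,\qquad G_*(t)=\frac{(2r+1)\,\varepsilon}{c\,t^{2r+1}}\,S_r(t).
\end{align*}
For $i\ge1$ we have $P_i(1)=0$, so $G_i$ is differentiable. The definition of $P_i$ and Lemma \ref{L3} give
\begin{align}
\label{G}
tG_i'=G_{i-1}-iG_i\quad(1\le i\le j),\qquad \sum_{i=0}^jg_iG_i=g_*G_*.
\end{align}
Let $Z_i=\eta_i-G_i$ for $0\le i\le j$, and $Z=(Z_1,\ldots,Z_j)^\top$.

In Steps 1 and 2 we assume $j\ge1$ and argue pathwise on $\Omega_\varepsilon$, for $\tau\le t\le t_1$. We write $F_1\approx F_2$ if $|F_1-F_2|\le C\omega\Xi\varphi_t$. Put $\Delta_t=\vartheta_t^\star-\vartheta$. By \eqref{M}--\eqref{parts}, $\varepsilon J_t(\vartheta)=G_*(t)+O(t\psi_t)$. Together with Lemma \ref{L1}, \eqref{parts}, \eqref{my} and Proposition \ref{P1}, this gives
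\begin{align}
\label{small}
\psi_t(t+\psi_t)\approx0,\qquad \Delta_t\approx G_*,\qquad |\Delta_t|+|G_i|\le C\psi_t,\qquad |n|\le Ct^{r+1}\psi_t.
\end{align}

{\it Step 1: the initial value.} Substitute \eqref{y}, \eqref{my} and \eqref{pre} in \eqref{init}. For $1\le i\le j$ we get
\begin{align*}
\eta_i(\tau)\approx G_i(\tau)+(\theta_0-\vartheta)\left(\frac1{i!}-\int_0^1P_i(x)x^r\dd x\right)=G_i(\tau).
\end{align*}
Thus $Z(\tau)\approx0$. In particular, $|Z(\tau)|<\Xi\varphi_\tau$ for small $\omega$.

{\it Step 2: the closed loop.} Let $t_2$ be the first time in $[\tau,t_1]$ at which $|Z(t)|=\Xi\varphi_t$, and let $t_2=t_1$ if there is no such time. For $t<t_2$ we have $|\eta_i|\le C\psi_t$, $1\le i\le j$. By \eqref{y} and \eqref{small}, the $i$-th fraction in \eqref{u} equals $\eta_i-\Delta_t/i!+O(\psi_t(t+\psi_t))$. So the argument of $\Pi$ is $\vartheta+O(\psi_t)$, the projection is inactive, and $|\eta_0|\le C\psi_t$. Moreover, $\eta_0\approx g_*G_*-\sum_{i\ge1}g_i\eta_i$. By \eqref{G} this means
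\begin{align}
\label{Z0}
Z_0\approx-\sum_{i=1}^jg_iZ_i.
\end{align}

We next check that $e\approx0$. For $i\le j$ we have $|e_{r-i}|\le Ct\psi_t$. If $j<r$, the remaining components form the vector $\bar e=(e_0,\ldots,e_{r-j-1})$. Equation \eqref{e}, the expansion \eqref{y} and the Gronwall lemma give
\begin{align}
\label{ebar}
|\bar e(t)|\le C\tau^{j+1}|\theta_0-\vartheta|+C\int_\tau^t\left(s^j|\eta_j(s)|+|n(s)|\right)\dd s.
\end{align}
The right-hand side is at most $C\Xi L(\tau)\rho\le C\Xi L(\tau)t_1\varphi_t$. Here $t_1$ is a positive power of $\tau$, so $L(\tau)t_1\le C\sqrt{t_1}$. Hence $e\approx0$.

Since $|\hat D|\le Ct^r$, the bounds \eqref{R} now show that $R_i\approx0$. From \eqref{eta}, \eqref{G} and \eqref{Z0} we obtain $tZ'\approx QZ$, where $Q$ is the constant matrix of the system
\begin{align*}
t\zeta_i'=\zeta_{i-1}-i\zeta_i\quad(1\le i\le j),\qquad \zeta_0=-\sum_{i=1}^jg_i\zeta_i.
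\end{align*}
In this system $t^i\zeta_i=\partial_t^{j-i}(t^j\zeta_j)$. By the Leibniz formula, it is equivalent to $\partial_t^j(t^{2r}\zeta_j)=0$. So $Q$ has the simple eigenvalues $-2r,\ldots,-2r+j-1$, none of which exceeds $-r-1$. Variation of constants gives, for $t\le t_2$,
\begin{align*}
|Z(t)|\le C\omega\Xi\left[\left(\frac\tau t\right)^{r+1}\varphi_\tau+\int_\tau^t\left(\frac st\right)^{r+1}\varphi_s\frac{\dd s}s\right]\le C\omega\Xi\varphi_t.
\end{align*}
If $C\omega<1$, this forces $t_2=t_1$. Using \eqref{Z0} as well, we have proved that on $\Omega_\varepsilon$
\begin{align}
\label{fin}
|\eta_i(t)-G_i(t)|\le C\omega\Xi\varphi_t,\qquad 0\le i\le j,\quad \tau\le t<t_1.
\end{align}

{\it Step 3: the risks.} On the whole probability space $u$ is bounded, and $\sup_t|e(t)|\le C\Xi$ by \eqref{e} and \eqref{init}. Hence $\Omega_\varepsilon^c$ contributes less than any power of $\varepsilon$ to the norms below. By Lemma \ref{L3} and \eqref{I},
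\begin{align*}
\|G_0(t)\|^2=\frac{(2r+1)\kappa_j\,\varepsilon^2}{c^2t^{2r+1}}=\kappa_j\frac{\varepsilon^2}{\II^t(\vartheta)}\left[1+O(t)\right].
\end{align*}
So \eqref{fin} gives $\Ex_\vartheta(u_t-\vartheta)^2\le(\kappa_j+C\omega)\varepsilon^2/\II^t(\vartheta)$ for $t<t_1$. For $t\ge t_1$ we use Proposition \ref{P1}. Thus $u\in\UU(\kappa,\tau)$.

We claim that $\|e(t_1)\|\le C\rho$. For $j=0$ we have $t_1=\tau$, and this follows from \eqref{y} and \eqref{pre}. For $j\ge1$, \eqref{fin} gives $\|\eta_i(t)\|\le C\varphi_t$ on $[\tau,t_1]$, $1\le i\le j$. This bounds the last $j$ components, and the others are bounded by taking norms in \eqref{ebar}. Finally, \eqref{e} on $[t_1,T]$ gives
\begin{align*}
\|e(T)\|\le C\Big(\rho+\varepsilon+\int_{t_1}^T\varphi_s\,\dd s\Big)\le C\rho,
\end{align*}
and we conclude by \eqref{n}. \hfill$\Box$

\bigskip

Theorem \ref{T2} with index $j$ and Theorem \ref{T1} with index $j+1$ prove \eqref{main}.

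\section{On joint efficiency in the scalar case}

Let $r=1$. For $\kappa>4$ the filter can have the optimal rate, and we may ask about the constant. Call a pair $(\kappa,\lambda)$ {\it attainable} if there exist $t_0\in(0,T]$, $\tau_\varepsilon\to0$ and, for all small $\varepsilon$, a process $u\in\UU(\kappa,\tau_\varepsilon)$ and an initial value such that
\begin{align}
\label{lam}
\Ex_\vartheta\left(\hat m(t)-m(\vartheta,t)\right)^2\le\lambda\,\varepsilon^2\,\frac{z(\vartheta,t)^2}{\II^t(\vartheta)},\qquad \vartheta\in\KK,\quad \tau_\varepsilon<t<t_0.
\end{align}
The value $\lambda=1$ corresponds to the minimax bound of \cite{KZ}. Put
\begin{align*}
\kappa^*(\lambda)=1+\frac{(\lambda+2)^2}{4(\lambda-1)}\quad\text{for }1<\lambda\le4,\qquad \kappa^*(\lambda)=4\quad\text{for }\lambda\ge4.
\end{align*}

\begin{theorem}
\label{T3}
If $(\kappa,\lambda)$ is attainable, then $\lambda>1$ and $\kappa\ge\kappa^*(\lambda)$. Every pair with $\lambda>1$ and $\kappa>\kappa^*(\lambda)$ is attainable.
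\end{theorem}
{\bf Proof.} Let the pair be attainable and put $\bar\tau=\max(\tau_\varepsilon,\varepsilon^{2/3})$. Denote by $\langle\cdot\rangle$ the average with respect to $\EE$ and to the normalized measure $\dd t/t$ on $[\bar\tau,\sqrt{\bar\tau}]$. Put $F_i=c\,\eta_i(t)/\varphi_t$ and $s_q=t^{-q-1/2}S_q(t)$. By \eqref{U}, \eqref{lam}, \eqref{n} and Lemma \ref{L1},
\begin{align*}
\langle F_0^2\rangle\le3\kappa+o(1),\qquad \langle F_1^2\rangle\le3\lambda+o(1),\qquad \langle s_qs_{q'}\rangle=\frac1{q+q'+1}.
\end{align*}
The same relations give \eqref{apr} on this interval. The derivation of \eqref{H} for $i=1$ is valid for every real $l=1-q$ with $q\ge0$. Averaging it, we get
\begin{align*}
\langle F_0s_q\rangle=q\langle F_1s_q\rangle+o(1).
\end{align*}
By \eqref{vT}, $\langle F_0s_1\rangle\to1$, and hence also $\langle F_1s_1\rangle\to1$. So the variables $\tilde F_i=F_i-3s_1$ are asymptotically orthogonal to $s_1$. Their mean squares are at most $3(\kappa-1)+o(1)$ and $3(\lambda-1)+o(1)$, which shows that $\kappa,\lambda\ge1$. For $\tilde s_q=s_q-3s_1/(q+2)$ we have
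\begin{align*}
\langle(\tilde F_0-q\tilde F_1)\tilde s_q\rangle\longrightarrow\frac{3(q-1)}{q+2},\qquad \langle\tilde s_q^{\,2}\rangle=\frac{(q-1)^2}{(2q+1)(q+2)^2}.
\end{align*}
The Cauchy-Schwarz inequality, and continuity at $q=1$, give
\begin{align*}
\sqrt{\kappa-1}+q\sqrt{\lambda-1}\ge\sqrt{3(2q+1)}\qquad\text{for all }q\ge0.
\end{align*}
Letting $q\to\infty$ excludes $\lambda=1$. The value $q=0$ gives $\kappa\ge4$. For $\lambda\le4$, the choice $2q+1=3/(\lambda-1)$ gives $\kappa\ge\kappa^*(\lambda)$.

Conversely, choose $q\ge0$, $q\ne1$, such that $\lambda_q=1+3/(2q+1)<\lambda$ and $\kappa^*(\lambda_q)<\kappa$. Use the construction \eqref{u}, \eqref{init} with $j=1$ and
\begin{align*}
g_1=q+1,\qquad P_1(x)=\frac{3(q+2)}{q-1}(x-x^q),\qquad P_0=-P_1-xP_1'.
\end{align*}
These functions are absolutely continuous and satisfy $P_1(1)=0$, $\int_0^1xP_1\dd x=1$ and $P_0+g_1P_1=3(1+g_1)x$. Also $Q=-(q+2)\le-2$. These are the only properties of $P_i$ and $g_i$ used in Steps 1 and 2 of the proof of Theorem \ref{T2}, so \eqref{fin} holds. Direct integration gives
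\begin{align*}
\frac13\int_0^1P_1^2\,\dd x=\lambda_q,\qquad \frac13\int_0^1P_0^2\,\dd x=1+\frac{3(q+1)^2}{2q+1}=\kappa^*(\lambda_q).
\end{align*}
As in Step 3 of that proof, \eqref{fin} and \eqref{n} yield \eqref{U} and \eqref{lam} for a small constant $t_0=t_1$. \hfill$\Box$

\section{Two Examples}

{\bf Example 1.} Let $r=1$, $f=\sigma=1$ and $\dd Y=\vartheta Y\dd t+\varepsilon\,\dd V_t$, with $y^\circ\ne0$. If the filter runs from $t=0$ and $u\in\UU(\kappa,0)$ with $\kappa<4$, then its maximal mean square error is at least $c_*\varepsilon^{4/3}$. The order $\varepsilon^2$ is obtained after the learning interval $[0,\varepsilon^\delta]$, $\delta<2/3$, by using the initial value \eqref{init} and substituting
\begin{align*}
u_t=\Pi\left(\vartheta_t^\star-\frac{\hat m(t)-y^\circ\exp(\vartheta_t^\star t)}{y^\circ t}\right)
\end{align*}
up to a small fixed time $t_1$, and $\vartheta_t^\star$ afterwards. On $[\tau,t_1)$ this correction multiplies the risk of the estimator by about 4.

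\bigskip

{\bf Example 2.} Let the hidden signal be an oscillator with unknown frequency:
\begin{align*}
\dd Y_0=Y_1\,\dd t,\qquad \dd Y_1=-\vartheta Y_0\,\dd t+\varepsilon\,\dd V_t,\qquad Y_0(0)\ne0.
\end{align*}
Here $r=2$, and the thresholds are 16 and 36. For $\tau=\varepsilon^\delta$, $0<\delta<4/5$, the risk ${\sf R}_\varepsilon(\kappa,\tau)$ has exact order $\varepsilon^{2-3\delta}$ if $1<\kappa<16$ and exact order $\varepsilon^{2-\delta}$ if $16<\kappa<36$. It is $O(\varepsilon^2)$ if $\kappa>36$.

\section{Discussion}

The thresholds depend only on the order $r$. By Lemma \ref{L3}, $\kappa_j$ is the factor by which the variance of the least squares coefficient of $t^r$ grows when the regressors $t^{r-1},\ldots,t^{r-j}$ are added. Each improvement of the rate therefore costs exactly as much as not knowing one more component of the initial value $y^\circ$.

There is also an interpretation in terms of control. In the time $\ln t$, the equations \eqref{eta} for $\eta_i/\varphi_t$ form a system with unstable modes $1/2,3/2,\ldots,r-1/2$, and the estimator is its control. The feedback \eqref{u} reflects the $j$ largest modes into the left half-plane. Such reflection is classical in minimum energy stabilization \cite{KS}, and it produces the minimal signal-to-noise ratio for stabilization found in \cite{BMF}. In our problem the bound on the power of the control is the statistical requirement \eqref{U}.

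Theorem \ref{T1} concerns the filters \eqref{AF} with bounded gain. It does not apply to the non recurrent estimator of \cite{KZ}. Nor does it apply to recurrent filters containing a correction $z\,\dd\vartheta_t^\star$, whose gain is unbounded near the origin.

We have not settled the critical values $\kappa=\kappa_j$, and we have not shown that the lower bounds for $\tau=0$ are attained. The other case of \cite{KZ}, where $f$ depends on $\vartheta$ and $\dot f(\vartheta,0)\ne0$, is not covered either. There the estimation error $\varepsilon/\sqrt t$ is integrable at the origin, so we expect no loss of rate.

\end{document}
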